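# The Strong CHIP, the SECQ and the Radon–Nikodým Property for Closed Convex Sets in Normed Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ng and Pong proved that the strong CHIP implies the SECQ when the intersection is weakly compact, and that a normal cone condition implies linear regularity in Banach spaces. We determine what remains of these results without compactness or completeness. Let $D$ be a bounded closed convex set in a real normed space, and consider all pairs of closed convex subsets of $D$ with the strong CHIP. The decomposition required by the SECQ always exists for every functional if and only if $D$ is weakly compact. It always exists for a dense open set of functionals if and only if $D$ is complete and has the Radon–Nikodým property, and for a dense set if and only if $D$ is complete. The main example is built inside an arbitrary complete $D$ without the Radon–Nikodým property. It is a locally linearly regular pair, with an error bound as close to linear as one prescribes, for which the decomposition exists only on a $\sigma$-porous set. Inside every incomplete $D$ we find a pair that satisfies the normal cone condition with constant $1$ and is not linearly regular.

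**Key words:** System of closed convex sets, strong conical hull intersection property, linear regularity, Radon–Nikodým property.

**AMS(MOS) Subject Classifications.** Primary, 90C25, 46B22; Secondary, 52A07, 49J53

## 1 Introduction

A closed convex set in a normed space $X$ can be described in the dual by its normal cones or by the epigraph of its support function. Normal cones see only the functionals that attain their supremum on the set, while the epigraph sees all of them. Each description has its own intersection formula. Let $\{C_i:i\in I\}$ be a CCS-system, that is, a family of closed convex sets with nonempty intersection $C$. The formula for normal cones is the strong conical hull intersection property (strong CHIP) of Deutsch, Li and Ward [9]. The formula for epigraphs,
$$
\operatorname{epi}\sigma_C=\sum_{i\in I}\operatorname{epi}\sigma_{C_i},\tag{1.1}
$$
was named the sum of epigraphs constraint qualification (SECQ) by Li, Ng and Pong [14], following work of Burachik and Jeyakumar [8].

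Let us recall the results of [14] that pass from normal cones to global information. They involve the following condition, where $\gamma>0$; the other terms are defined in section 2.
$$
N_C(x)\cap\mathbf B^*\subseteq\overline{\operatorname{co}\bigcup_{i\in I}\bigl(N_{C_i}(x)\cap\gamma\mathbf B^*\bigr)}^{\,w^*}\quad\text{for each }x\in C.\tag{$N_\gamma$}
$$

**Theorem 1.1** ([14, Theorem 3.1 and Corollary 3.1]). *The SECQ implies the strong CHIP. The converse holds if every functional bounded above on $C$ attains its supremum on $C$, and in particular if $C$ is weakly compact.*

**Theorem 1.2** ([14, Theorems 4.2 and 4.4]).

**(a)** *If $X$ is a Banach space, then $(N_\gamma)$ implies linear regularity with constant $\gamma$.*

**(b)** *A finite linearly regular system satisfies the SECQ.*

Part (a) extends work of Bauschke, Borwein and Li [1] and of Ng and Yang [15]. Its later nonconvex versions [18, 19] also assume completeness. The strong CHIP is known to be weaker than bounded linear regularity in $\mathbb R^4$ [2]. Its relation to dual attainment has been studied in [4, 8, 11]. In reflexive spaces, Theorem 1.1 shows that the strong CHIP and the SECQ can differ only when the intersection is unbounded.

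In this paper the intersection is bounded, and we ask how badly the SECQ can fail in the presence of the strong CHIP. The failure is measured by the set
$$
\Gamma:=\Bigl\{x^*\in X^*:\ (x^*,\sigma_C(x^*))\in\sum_{i\in I}\operatorname{epi}\sigma_{C_i}\Bigr\}.\tag{1.2}
$$
It consists of the linear objectives whose supremum over $C$ is certified by Lagrange multipliers, and the SECQ says that $\Gamma=X^*$. By a *pair in $D$* we mean two closed convex subsets of $D$ with a common point.

**Theorem 1.3.** *Let $D$ be a nonempty bounded closed convex subset of a real normed space $X$.*

**(i)** *$D$ is weakly compact if and only if every pair in $D$ with the strong CHIP satisfies the SECQ.*

**(ii)** *The following are equivalent:*

- *$D$ is complete and has the Radon–Nikodým property;*
- *for every pair in $D$ with the strong CHIP, $\Gamma$ contains a dense open subset of $X^*$;*
- *for every pair in $D$ with the strong CHIP, $\Gamma$ is of second category in $X^*$.*

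**(iii)** *The following are equivalent:*

- *$D$ is complete;*
- *for every pair in $D$ with the strong CHIP, $\Gamma$ is dense in $X^*$;*
- *every pair in $D$ that satisfies $(N_\gamma)$ for some $\gamma$ is linearly regular.*

The positive halves of these statements follow quickly from classical theorems. The new content lies in three examples, of which the principal one is Theorem 3.2. In every complete $D$ without the Radon–Nikodým property (RNP), it gives a pair that is linearly regular on all balls of a fixed radius centered in the intersection. The pair also has a global error bound with any prescribed modulus, for instance one of order $t\log\log(1/t)$ near $0$. Nevertheless $\Gamma$ is $\sigma$-porous. Thus the conclusion of Theorem 1.2(b) can fail for a generic functional under a very slight weakening of linear regularity.

The closest earlier result is the theorem of Bourgain and Stegall (see [6, Section 3.5]): the functionals attaining their supremum on a separable nondentable bounded closed convex set form a set of first category. We use their perturbation argument, but their theorem does not give ours. Under the strong CHIP, $\Gamma$ contains much more than the attaining functionals, and for the unit ball of $L_1$ it is always the whole dual (Example 3.1). The intersection therefore has to be constructed, which is done in Proposition 3.1.

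Section 4 treats weak compactness by means of James's theorem [13]. Section 5 treats completeness. There the closest earlier work is Fonf's construction of supportless convex sets in incomplete separable normed spaces [12], and our use of square roots is borrowed from an example of Brøndsted and Rockafellar [7]; see also [17]. Theorem 1.3 is proved in section 6.

## 2 Notations and preliminary results

Throughout, $X$ is a real normed space and $\widehat X$ is its completion, which has the same dual $X^*$. We write $\mathbf B(x,r)$ for a closed ball and $\mathbf B^*$ for the closed unit ball of $X^*$. Unless marked $w^*$, topological terms refer to the norm. For a nonempty set $A\subseteq X$, the distance function is $d_A$ and the support function is $\sigma_A(x^*)=\sup_{x\in A}\langle x^*,x\rangle$. The normal cone at $x\in A$ is
$$
N_A(x)=\{x^*:\langle x^*,x\rangle=\sigma_A(x^*)\},
$$
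and we put $\operatorname{NA}(A):=\bigcup_{x\in A}N_A(x)$. A sum of infinitely many cones means the set of finite sums of their elements.

A *modulus* is a continuous, concave, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(t)/t\to\infty$ as $t\downarrow0$.

**Definition 2.1.** *Let $\{C_i:i\in I\}$ be a CCS-system with intersection $C$, and let $m(x):=\sup_{i\in I}d_{C_i}(x)$. The system*

**(a)** *has the strong CHIP if $N_C(x)=\sum_{i\in I}N_{C_i}(x)$ for each $x\in C$;*

**(b)** *is linearly regular on $U\subseteq X$ if $d_C\le\gamma m$ on $U$ for some constant $\gamma$, and is linearly regular if this holds with $U=X$;*

**(c)** *is locally linearly regular if it is linearly regular on some neighborhood of each point of $C$;*

**(d)** *has a $\varphi$-error bound if there is $\kappa>0$ such that $d_C(x)\le\kappa\varphi(m(x))$ whenever $m(x)\le1$.*

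These properties and the set $\Gamma$ are unchanged when all the sets are translated by the same vector. For a pair $\{E,F\}$ we also write $\Gamma(E,F)$.

A set $W\subseteq X^*$ is *porous* if there is $\lambda>0$ such that every ball, of any radius $r>0$, contains a ball of radius $\lambda r$ disjoint from $W$. A countable union of porous sets is *$\sigma$-porous*, and is of first category.

A *slice* of a nonempty bounded set $A$ is a set
$$
S(A,x^*,\alpha):=\{x\in A:\langle x^*,x\rangle>\sigma_A(x^*)-\alpha\},\qquad x^*\in X^*,\ \alpha>0.
$$
A complete bounded convex set has the *RNP* if each of its nonempty subsets has slices of arbitrarily small diameter.

We use four classical facts about a nonempty complete bounded convex set $A$. They apply because $A$ is closed in $\widehat X$.

**(F1)** $\operatorname{NA}(A)$ is dense in $X^*$ [3].

**(F2)** If $A$ has the RNP, then $\operatorname{NA}(A)$ contains a dense $G_\delta$ subset of $X^*$ [5, 16].

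**(F3)** If $A$ fails the RNP, then it contains a nonempty separable closed convex set whose slices have diameters bounded away from $0$ [6, Chapters 2 and 3].

**(F4)** If $\operatorname{NA}(A)=X^*$, then $A$ is weakly compact [13].

The first lemma is standard; compare the proofs of [14, Theorems 3.1 and 4.2].

**Lemma 2.1.** *Consider a CCS-system with bounded intersection $C$.*

**(a)** *The SECQ holds if and only if $\Gamma=X^*$.*

**(b)** *The strong CHIP holds if and only if $\operatorname{NA}(C)\subseteq\Gamma$.*

**(c)** *A locally linearly regular pair has the strong CHIP.*

*Proof.* The right-hand side of (1.1) is contained in the left-hand side and is stable under adding $\{0\}\times[0,\infty)$. This gives (a).

For (b), let $x\in C$ and $x^*\in N_C(x)$. A decomposition $x^*=\sum_jx_j^*$ with $x_j^*\in N_{C_j}(x)$ gives
$$
(x^*,\sigma_C(x^*))=\sum_j(x_j^*,\langle x_j^*,x\rangle),
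$$
so $x^*\in\Gamma$. Conversely, suppose that $(x^*,\sigma_C(x^*))=\sum_j(x_j^*,\alpha_j)$ with $\alpha_j\ge\sigma_{C_j}(x_j^*)$. Then $\alpha_j\ge\langle x_j^*,x\rangle$, and both sides have the same sum over $j$. Hence equality holds for each $j$, and $x_j^*\in N_{C_j}(x)$.

For (c), let $c\in C=E\cap F$ and $x^*\in N_C(c)\cap\mathbf B^*$. For $x$ near $c$ we have
$$
\langle x^*,x-c\rangle\le d_C(x)\le\gamma\bigl(d_E(x)+d_F(x)\bigr).
$$
The sum rule for continuous convex functions yields $x^*\in\gamma\,\partial d_E(c)+\gamma\,\partial d_F(c)\subseteq N_E(c)+N_F(c)$. □

Since $D$ may have empty interior, we first make room in it for two auxiliary directions.

**Lemma 2.2.** *Let $D$ be a bounded closed convex set of dimension at least $2$. After a translation of $D$, there exist $\varepsilon>0$, $u,v\in X$ and $h,g\in X^*$ with*
$$
\langle h,u\rangle=\langle g,v\rangle=1,\qquad\langle h,v\rangle=\langle g,u\rangle=0,
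$$
*such that the projection $Px:=x-\langle h,x\rangle u-\langle g,x\rangle v$ and the set $D_0:=\overline{\varepsilon P(D)}\subseteq\ker h\cap\ker g$ satisfy*
$$
D_0+[-1,1]u+[-1,1]v\subseteq D.\tag{2.1}
$$
*If $D$ is not complete (resp. not weakly compact), then neither is $D_0$.*

*Proof.* Move the barycenter of a nondegenerate triangle in $D$ to the origin, and let $L$ be the plane of the triangle. Then $L\cap\mathbf B(0,r)\subseteq D$ for some $r>0$. Let $P$ be a continuous projection with kernel $L$, and let $M:=\sup_{x\in D}\|x-Px\|$.

Choose $\varepsilon\in(0,\frac12]$ with $\varepsilon M\le r/4$, and a basis $u,v$ of $L$ with $\|u\|+\|v\|\le r/4$. Let $h,g$ be the coordinates of $x-Px$ in this basis. For $x\in D$ and $l\in[-1,1]u+[-1,1]v$,
$$
\varepsilon Px+l=\varepsilon x+(1-\varepsilon)\,\frac{l-\varepsilon(x-Px)}{1-\varepsilon}\in D,
$$
because the last fraction lies in $L\cap\mathbf B(0,r)$. Taking closures gives (2.1).

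The last assertion holds because $D$ is a closed convex subset of the sum of $\varepsilon^{-1}D_0$ and the compact set $L\cap\mathbf B(0,M)$. □

The next lemma converts a decreasing sequence of sets into a pair. All three examples are obtained from it.

**Lemma 2.3.** *Let $\langle h,u\rangle=1$ and $H:=\ker h$. Let $K_1\supseteq K_2\supseteq\cdots$ be bounded closed convex subsets of $H$ with nonempty intersection $C$, and let $1\ge w_1\ge w_2\ge\cdots$ be positive numbers tending to $0$. Put*
$$
E:=\overline{\operatorname{co}}\bigcup_{k\ge1}(K_k+w_ku),\tag{2.2}
$$
*and let $F$ be any closed convex set with $K_1\subseteq F\subseteq H$. Then the following assertions hold.*

**(a)** *$E\cap F=C$.*

**(b)** *For each $x^*\in\Gamma(E,F)$ there is $M$ such that $\sigma_{K_k}(x^*)-\sigma_C(x^*)\le Mw_k$ for all $k$.*

**(c)** *If $c\in C$ and $K_k\cap\mathbf B(c,3r)=C\cap\mathbf B(c,3r)$ for some $k$, then $\{E,F\}$ is linearly regular on $\mathbf B(c,r)$.*

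**(d)** *If $\varphi$ is a modulus and $d_C\le\varphi(w_k)$ on $K_k$ for every $k$, then $\{E,F\}$ has a $\varphi$-error bound.*

*Proof.* Let $R:=\operatorname{diam}K_1$ and $\pi x:=x-\langle h,x\rangle u$. Consider a finite convex combination $e=\sum_j\lambda_j(y_j+w_ju)$ with $y_j\in K_j$. Then
$$
\pi e=\sum_j\lambda_jy_j,\qquad\langle h,e\rangle=\sum_j\lambda_jw_j\ge w_k\sum_{j<k}\lambda_j .
$$
Replacing each $y_j$ with $j<k$ by a point of $C$ produces a point of $K_k$. Therefore
$$
\langle h,e\rangle\ge0\quad\text{and}\quad d_{K_k}(\pi e)\le\frac R{w_k}\langle h,e\rangle.\tag{2.3}
$$
By continuity, (2.3) holds for every $e\in E$.

**(a)** By (2.3), $E\cap H\subseteq C$. Conversely, $C\subseteq F$, and $C\subseteq E$ because $C+w_ku\subseteq E$ for all $k$.

**(b)** Write $(x^*,\sigma_C(x^*))=(a^*,\alpha)+(b^*,\beta)$ with $\sigma_E(a^*)\le\alpha$ and $\sigma_F(b^*)\le\beta$. If $y\in K_k$, then $y+w_ku\in E$ and $y\in F$. Hence
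$$
\langle x^*,y\rangle\le\alpha-w_k\langle a^*,u\rangle+\beta\le\sigma_C(x^*)+w_k|\langle a^*,u\rangle|.
$$

**(c)** Let $x\notin C$ and $m:=\max\{d_E(x),d_F(x)\}>0$. Choose $e\in E$ with $\|x-e\|\le2m$. Since $F\subseteq H$, we have $|\langle h,x\rangle|\le\|h\|m$. Consequently there is $\kappa_0\ge1$, depending only on $\|h\|$ and $\|u\|$, such that
$$
\langle h,e\rangle\le\kappa_0m\quad\text{and}\quad\|x-\pi e\|\le\kappa_0m.\tag{2.4}
$$
Together with (2.3), this gives $d_{K_k}(x)\le\kappa_0(1+R/w_k)m$. Under the assumption of (c), $d_{K_k}=d_C$ on $\mathbf B(c,r)$, and the assertion follows.

**(d)** For a finite convex combination $e$ as above, the convexity of $d_C$ and the concavity of $\varphi$ give
$$
d_C(\pi e)\le\sum_j\lambda_j\varphi(w_j)\le\varphi(\langle h,e\rangle).
$$
The inequality between the outer terms extends to all $e\in E$. By (2.4), $d_C(x)\le\kappa_0m+\kappa_0\varphi(m)$. Finally, $m\le\varphi(m)/\varphi(1)$ when $m\le1$. □

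**Remark 2.1.** Suppose that $d_C\le\tau_k$ on $K_k$, where $\tau_k>0$ decreases to $0$. Multiplying $\varphi$ by a constant does not change the meaning of a $\varphi$-error bound, so we may assume that $\varphi(1)\ge\tau_1$. The weights defined by $\varphi(w_k)=\tau_k$ then satisfy the assumptions of Lemma 2.3, including that of (d), and $\tau_k/w_k\to\infty$.

## 3 The strong CHIP and the Radon–Nikodým property

We begin with the positive result. A map $i\mapsto C_i$ on a metric space is lower semicontinuous if $d_{C_i}(x)\to0$ as $i\to i_0$, for every $i_0$ and every $x\in C_{i_0}$.

**Theorem 3.1.** *Suppose that $\{C_i:i\in I\}$ has the strong CHIP and that its intersection $C$ is bounded and complete.*

**(i)** *$\Gamma$ is dense in $X^*$.*

**(ii)** *Suppose in addition that $C$ has the RNP, that $I$ is a compact metric space and that $i\mapsto C_i$ is lower semicontinuous (the last two conditions hold if $I$ is finite). Then $\Gamma$ contains a dense open subset of $X^*$.*

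*Proof.* Assertion (i) follows from Lemma 2.1(b) and (F1).

For (ii), let $\Gamma_N$ be the set of $x^*$ for which
$$
(x^*,\sigma_C(x^*))=\sum_{j=1}^N(x_j^*,\alpha_j)
$$
with $i_j\in I$, $(x_j^*,\alpha_j)\in\operatorname{epi}\sigma_{C_{i_j}}$, $\|x_j^*\|\le N$ and $|\alpha_j|\le N$. Then $\Gamma=\bigcup_N\Gamma_N$.

Each $\Gamma_N$ is closed. Indeed, $\sigma_C$ is continuous, and along a convergent sequence in $\Gamma_N$ we may pass to a subnet on which all the $i_j$ and $\alpha_j$ converge and all the $x_j^*$ converge weakly$^*$. The limits of the summands belong to the epigraphs at the limit indices, by [14, Lemma 4.3].

By Lemma 2.1(b) and (F2), $\Gamma$ is residual. Baire's theorem now shows that $\bigcup_N\operatorname{int}\Gamma_N$ is dense. □

To reverse (ii), it is not enough to take an arbitrary nondentable set as the intersection.

**Example 3.1.** Let $C$ be the unit ball of $L_1[0,1]$. All its slices have diameter $2$. We claim that every system with intersection $C$ that has the strong CHIP satisfies the SECQ.

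Let $f\in L_\infty$ have norm one. If $|f|=1$ almost everywhere, then $f\in\operatorname{NA}(C)\subseteq\Gamma$. Otherwise $A:=\{|f|\le1-2/n\}$ has positive measure for some $n\ge2$. Split $A$ into sets $A_1,\dots,A_n$ of positive measure, and put
$$
f_j:=1\ \text{ on }A_j,\qquad f_j:=\frac{nf-1}{n-1}\ \text{ on }A\setminus A_j,\qquad f_j:=f\ \text{ off }A.
$$
Each $f_j$ has norm one and attains it, and $(f,1)=\frac1n\sum_j(f_j,1)$. Since the right-hand side of (1.1) is a convex cone, Lemma 2.1(b) gives $f\in\Gamma$.

We shall therefore modify the set. The construction uses the following form of nondentability.

**Definition 3.1.** *A nonempty bounded set $K$ is $\delta$-thick if, for every finite dimensional subspace $Z$ of $X$, every slice of $K$ contains a point $y$ with $d_Z(y)>\delta$.*

The next lemma is known in various forms. Its proof is the Bourgain–Stegall argument.

**Lemma 3.1.** *If every slice of a nonempty bounded convex set $K$ has diameter greater than $4\delta$, then $K$ is $(\delta/2)$-thick.*

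*Proof.* For a ball $B=\mathbf B(c,\delta)$ meeting $K$, consider the closed set
$$
W_B:=\{y^*:\sigma_{K\cap B}(y^*)=\sigma_K(y^*)\}.
$$
It has empty interior. To see this, fix $y^*$ and $\eta>0$. Choose $y\in S(K,y^*,\eta\delta)$ with $\|y-c\|>2\delta$, and a unit functional $p^*$ with $\langle p^*,y-c\rangle>2\delta$. Then
$$
\sigma_K(y^*+\eta p^*)\ge\langle y^*+\eta p^*,y\rangle>\sigma_K(y^*)+\eta\bigl(\langle p^*,c\rangle+\delta\bigr)\ge\sigma_{K\cap B}(y^*+\eta p^*).
$$

Now suppose that a slice $S(K,x^*,\alpha)$ lies within distance $\delta/2$ of a finite dimensional subspace. Being bounded, it is covered by finitely many balls $B$ of radius $\delta$ that meet $K$. Every functional close enough to $x^*$ has the same supremum on $K$ as on this slice, and hence belongs to one of the corresponding sets $W_B$. Finitely many nowhere dense sets thus cover a ball of $X^*$, which is impossible. □

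The following proposition is the main step. It gives a decreasing sequence of sets that is eventually constant near each point of its intersection, although in most directions each of the sets extends beyond the intersection.

**Proposition 3.1.** *Let $K$ be a separable bounded closed convex $\delta$-thick set, let $R:=\operatorname{diam}K$, and put $t_k:=2^{-k-1}$. There are closed convex sets $K=K_1\supseteq K_2\supseteq\cdots$, with nonempty intersection $C$, having the following properties.*

**(a)** *For each $c\in C$ there is $k$ such that $K_k\cap\mathbf B(c,\delta/8)=C\cap\mathbf B(c,\delta/8)$.*

**(b)** *$d_C\le2Rt_k$ on $K_k$.*

**(c)** *For each $k$, each $x^*\in X^*$ and each $\eta>0$, there is $y^*$ with $\|y^*-x^*\|=\eta$ such that*
$$
\sigma_{K_k}(z^*)-\sigma_C(z^*)\ge\frac{t_k\eta\delta}{16}\quad\text{whenever }\|z^*-y^*\|\le\frac{\eta\delta}{16R}.
$$

*Proof.* Let $\{c_j\}$ be a dense sequence in $K$ and put $B_j:=\mathbf B(c_j,\delta/4)$. Starting with $K_1:=K$, define
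$$
A_k:=\overline{\operatorname{co}}\bigl(K_k\cap(B_1\cup\dots\cup B_k)\bigr),\qquad K_{k+1}:=\overline{(1-t_k)K_k+t_kA_k}.\tag{3.1}
$$
By induction, $c_1\in A_k\subseteq K_{k+1}\subseteq K_k$ for every $k$. In particular $c_1\in C$.

**(a)** If $k\ge j$, then $K_k\cap B_j\subseteq A_k\subseteq K_{k+1}$. Hence $K_j\cap B_j=C\cap B_j$. Given $c\in C$, choose $j$ with $\|c-c_j\|\le\delta/8$. Then $\mathbf B(c,\delta/8)\subseteq B_j$, and (a) holds with $k=j$.

**(b)** Let $y\in K_k$. Since $c_1\in A_j$ for all $j$, the definition (3.1) shows that
$$
c_1+\prod_{j=k}^{l-1}(1-t_j)\,(y-c_1)\in K_l\quad\text{for each }l\ge k.
$$
These points converge to $c_1+\theta(y-c_1)$, where $\theta=\prod_{j\ge k}(1-t_j)\ge1-2t_k$. The limit belongs to $C$, so $d_C(y)\le2t_kR$.

**(c)** We first check that every $K_k$ is $(\delta/2)$-thick. By (3.1),
$$
K_k=\overline{\theta_kK+G_k},\qquad\theta_k:=\prod_{j<k}(1-t_j)\ge\tfrac12,
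$$
for some nonempty bounded convex set $G_k$. Let $x^*$, $\alpha>0$ and a finite dimensional subspace $Z$ be given. Choose $b\in S(G_k,x^*,\alpha/2)$, and then $y\in S(K,x^*,\alpha/2)$ with $d_{Z+\mathbb Rb}(y)>\delta$. The point $\theta_ky+b$ lies in $S(K_k,x^*,\alpha)$, and
$$
d_Z(\theta_ky+b)\ge\theta_k\,d_{Z+\mathbb Rb}(y)>\delta/2 .
$$

Next put $\Delta_k:=\sigma_{K_k}-\sigma_{A_k}$. Since $C\subseteq K_{k+1}$, it follows from (3.1) that
$$
\sigma_{K_k}-\sigma_C\ge\sigma_{K_k}-\sigma_{K_{k+1}}=t_k\Delta_k.\tag{3.2}
$$
Moreover $\Delta_k(z^*)=\sup_{y\in K_k}\inf_{a\in A_k}\langle z^*,y-a\rangle$, so $\Delta_k$ is Lipschitz with constant $R$.

Fix $x^*$ and $\eta>0$, and let $Z:=\operatorname{span}\{c_1,\dots,c_k\}$. Choose $y\in S(K_k,x^*,\eta\delta/8)$ with $d_Z(y)>\delta/2$. By the Hahn–Banach theorem, there is a unit functional $p^*$ vanishing on $Z$ with $\langle p^*,y\rangle>\delta/2$. On $B_1\cup\dots\cup B_k$ this functional is at most $\delta/4$, so $\sigma_{A_k}(p^*)\le\delta/4$. For $y^*:=x^*+\eta p^*$ we obtain
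$$
\sigma_{K_k}(y^*)\ge\sigma_{K_k}(x^*)-\frac{\eta\delta}8+\frac{\eta\delta}2,\qquad\sigma_{A_k}(y^*)\le\sigma_{K_k}(x^*)+\frac{\eta\delta}4 .
$$
Thus $\Delta_k(y^*)\ge\eta\delta/8$. The Lipschitz estimate gives $\Delta_k(z^*)\ge\eta\delta/16$ for $\|z^*-y^*\|\le\eta\delta/(16R)$, and (3.2) completes the proof. □

**Theorem 3.2.** *Let $D$ be a complete bounded convex set that fails the RNP, and let $\varphi$ be a modulus. There exist a pair $\{E,F\}$ in $D$ and $r>0$ such that*

**(i)** *the pair is linearly regular on $\mathbf B(c,r)$ for each $c\in E\cap F$, with a constant depending on $c$; in particular, it has the strong CHIP;*

**(ii)** *the pair has a $\varphi$-error bound;*

**(iii)** *$\Gamma(E,F)$ is $\sigma$-porous.*

*Moreover, $F$ lies in a closed hyperplane $H$ such that $E\cap H=E\cap F$ and* (i)–(iii) *also hold for $\{E,H\}$.*

*Proof.* Apply Lemma 2.2, and put $L:=\operatorname{span}\{u,v\}$ and $H:=\ker h$. By (F3) and Lemma 3.1, $D$ contains a separable closed convex $\delta'$-thick set $K'$ for some $\delta'>0$. Let
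$$
K:=\overline{\varepsilon P(K')}\subseteq D_0,\qquad\delta:=\varepsilon\delta'.
$$
Every slice of $K$ contains the image under $\varepsilon P$ of a slice of $K'$. Also $d_Z(\varepsilon Py)\ge\varepsilon d_{Z+L}(y)$ for every subspace $Z$, because $y-Py\in L$. Hence $K$ is $\delta$-thick. In particular $\delta<R:=\operatorname{diam}K$.

Let $K_k$ and $C$ be given by Proposition 3.1. Choose $w_k$ as in Remark 2.1, with $\tau_k=2Rt_k$, so that
$$
t_k/w_k\to\infty.\tag{3.3}
$$
Define $E$ by (2.2) and let $F:=K_1$. Both sets lie in $D$ by (2.1). Everything below follows from Lemma 2.3, and so applies equally with $H$ in place of $F$.

Assertion (i), with $r=\delta/24$, follows from Proposition 3.1(a), Lemma 2.3(c) and Lemma 2.1(c). Assertion (ii) follows from Lemma 2.3(d).

By Lemma 2.3(b), $\Gamma(E,F)$ is contained in the union of the sets
$$
W_M:=\{z^*:\ \sigma_{K_k}(z^*)-\sigma_C(z^*)\le Mw_k\ \text{ for all }k\},\qquad M=1,2,\dots
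$$
Fix $M$ and a ball $\mathbf B(x^*,2\eta)$ in $X^*$. By (3.3), there is $k$ with $t_k\eta\delta/16>Mw_k$. Proposition 3.1(c) supplies a ball of radius $\eta\delta/(16R)$ that is disjoint from $W_M$. Its center is at distance $\eta$ from $x^*$, so it lies in $\mathbf B(x^*,2\eta)$. Thus $W_M$ is porous, and (iii) is proved. □

**Remark 3.1.** The argument does not require $X^*$ to be separable, because each step in (3.1) acts in all directions at once.

**Remark 3.2.** The example has no duality gap. The function
$$
x^*\mapsto\inf_{y^*}\{\sigma_E(x^*-y^*)+\sigma_F(y^*)\}
$$
is Lipschitz, and it agrees with $\sigma_C$ on the dense set $\Gamma$, hence everywhere. What fails for a generic $x^*$ is attainment of the infimum.

**Remark 3.3.** For this set $C$, consider the convex cone generated by all the points $(y^*,\sigma_C(y^*))$ with $y^*\in\operatorname{NA}(C)$. It lies in $\operatorname{epi}\sigma_E+\operatorname{epi}\sigma_F$, so it contains $(x^*,\sigma_C(x^*))$ only for a $\sigma$-porous set of $x^*$. This is stronger than the conclusion of the Bourgain–Stegall theorem, and Example 3.1 shows that it does not hold for every nondentable set.

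## 4 The strong CHIP and weak compactness

When $D$ has the RNP, the exceptional set $X^*\setminus\Gamma$ in Theorem 3.1(ii) is nowhere dense. We now show that it need not be empty unless $D$ is weakly compact.

**Theorem 4.1.** *Let $D$ be a complete bounded convex set that is not weakly compact, and let $\varphi$ be a modulus. There is a locally linearly regular pair in $D$ that has a $\varphi$-error bound and does not satisfy the SECQ.*

*Proof.* Apply Lemma 2.2. The set $D_0$ is complete and not weakly compact. By (F4), some $y^*$ does not attain its supremum on $D_0$. After scaling $y^*$, the affine function
$$
s(y):=\sigma_{D_0}(y^*)-\langle y^*,y\rangle
$$
satisfies $0<s\le1$ on $D_0$ and $\inf_{D_0}s=0$.

Let $a_k:=2^{-k}$. For $0\le s\le1$ put
$$
\psi_k(s):=s^2-\bigl(\max\{a_k-s,0\}\bigr)^2 .
$$
This function equals $s^2$ on $[a_k,1]$ and is the tangent line of $s^2$ at $a_k$ on $[0,a_k]$. It is convex and increasing, with $\psi_k(0)=-a_k^2$, and $\psi_k(s)$ increases to $s^2$ as $k\to\infty$. Hence the closed convex subsets
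$$
K_k:=\{y+tv:\ y\in D_0,\ \psi_k(s(y))\le t\le1\}
$$
of $\ker h$ decrease to
$$
C:=\{y+tv:\ y\in D_0,\ s(y)^2\le t\le1\}.
$$

The sets $K_k$ and $C$ coincide on the open set $\{x:s(Px)>a_k\}$. These open sets cover $C$, because $s>0$ on $D_0$. Furthermore,
$$
d_C\le a_k^2\|v\|\ \text{ on }K_k,\qquad\sigma_C(-g)=0,\qquad\sigma_{K_k}(-g)=a_k^2 .
$$

Choose $w_k$ as in Remark 2.1, with $\tau_k=a_k^2\|v\|$. Define $E$ by (2.2) and let $F:=K_1$. By (2.1), $\{E,F\}$ is a pair in $D$. By Lemma 2.3(c) and (d), it is locally linearly regular and has a $\varphi$-error bound. Since $a_k^2/w_k\to\infty$, Lemma 2.3(b) shows that $-g\notin\Gamma(E,F)$. □

## 5 Linear regularity and completeness

In Theorem 1.2(a), only the intersection needs to be complete. This is the usual argument based on Ekeland's principle (cf. [15]).

**Proposition 5.1.** *If a CCS-system with complete intersection $C$ satisfies $(N_\gamma)$, then it is linearly regular with constant $\gamma$.*

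*Proof.* Let $x\notin C$ and $0<\eta<1$. By Ekeland's principle [10], some $c\in C$ minimizes $y\mapsto\|x-y\|+\eta\|y-c\|$ over $C$. The sum rule gives $p^*\in\mathbf B^*$ and $a^*\in N_C(c)$ with
$$
\langle p^*,x-c\rangle=\|x-c\|,\qquad\|a^*-p^*\|\le\eta .
$$
Each $b^*\in N_{C_i}(c)\cap\gamma\mathbf B^*$ satisfies $\langle b^*,x-c\rangle\le\gamma d_{C_i}(x)$. Applying $(N_\gamma)$ to $a^*/(1+\eta)$, we obtain
$$
\frac{1-\eta}{1+\eta}\,d_C(x)\le\frac{\langle a^*,x-c\rangle}{1+\eta}\le\gamma\sup_{i\in I}d_{C_i}(x).
$$
Now let $\eta\downarrow0$. □

Without completeness, even the strongest form of $(N_\gamma)$ guarantees no particular error bound.

**Theorem 5.1.** *Let $D$ be a bounded closed convex subset of $X$ that is not complete. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$. There is a pair $\{E,F\}$ in $D$, with intersection $C$, such that*

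**(i)** *$N_C(x)=N_F(x)$ for each $x\in C$; in particular, $(N_1)$ and the strong CHIP hold;*

**(ii)** *$\Gamma(E,F)$ is a closed hyperplane of $X^*$;*

**(iii)** *there are points $y_k\in F\setminus E$ with $d_E(y_k)\to0$ and $d_C(y_k)/\omega(d_E(y_k))\to\infty$.*

*Proof.* Apply Lemma 2.2. Since $D_0$ is closed in $X$ and not complete, there are $x_n\in D_0$ converging to a point $z\in\widehat X\setminus X$. We may assume that the differences $e_n:=x_{n+1}-x_n$ satisfy $\|e_n\|\le4^{-n}$.

Let $\Lambda$ be the set of sequences $\rho$ with $1\ge\rho_1\ge\rho_2\ge\dots\ge0$. It is convex, and compact in the product topology. For $\rho\in\Lambda$ put
$$
T\rho:=x_1+\sum_{n\ge1}\rho_ne_n\in\widehat X,\qquad q(\rho):=\sum_{n\ge1}2^{-n-1}\sqrt{\rho_n}\in[0,\tfrac12].
$$
The map $T$ is continuous and affine, and $q$ is continuous and concave. The partial sums of $T\rho$ are convex combinations of the points $x_n$, so $Q:=X\cap T(\Lambda)$ is contained in $D_0$. Define
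$$
C:=\{T\rho+tv:\ \rho\in\Lambda,\ T\rho\in X,\ |t|\le q(\rho)\},\qquad F:=Q+[-1,1]v .
$$
Both sets are intersections of $X$ with compact convex subsets of $\widehat X$. Hence they are closed and convex in $X$, and
$$
Q\subseteq C\subseteq Q+[-\tfrac12,\tfrac12]v\subseteq F\subseteq\ker h.\tag{5.1}
$$

We claim that, whenever $\rho\in\Lambda$, $T\rho\in X$ and $\eta>0$, there is $\rho'\in\Lambda$ such that
$$
T\rho'\in X,\qquad\Delta:=q(\rho')-q(\rho)>0,\qquad\|T\rho'-T\rho\|\le\eta\Delta.\tag{5.2}
$$

Suppose first that $\rho$ is not eventually constant. Then $s:=\rho_{n-1}-\rho_n>0$ for arbitrarily large $n$. Obtain $\rho'$ by raising $\rho_n$ to $\rho_{n-1}$. This changes $T\rho$ by $se_n\in X$, which has norm at most $4^{-n}s$, and it increases $q$ by at least $2^{-n-2}s$. Thus (5.2) holds for large $n$.

Suppose next that $\rho$ is eventually equal to a constant $\lambda$. Then $T\rho\in\lambda z+X$, which forces $\lambda=0$. Let $n$ be the first index with $\rho_n=0$, and obtain $\rho'$ by raising this coordinate to a small $s>0$. This changes $T\rho$ by $se_n$ and increases $q$ by $2^{-n-1}\sqrt s$. Thus (5.2) holds for small $s$, and the claim is proved.

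Let $x=T\rho+tv\in C$, with $|t|\le q(\rho)$, and let $x^*\in N_C(x)$. For $\rho'$ as in (5.2), both points $T\rho'+(t\pm\Delta)v$ lie in $C$. It follows that
$$
\Delta|\langle x^*,v\rangle|\le\|x^*\|\,\|T\rho'-T\rho\|\le\eta\Delta\|x^*\| .
$$
As $\eta$ is arbitrary, $\langle x^*,v\rangle=0$. By (5.1), $\sigma_F(x^*)=\sigma_Q(x^*)=\sigma_C(x^*)$, and so $x^*\in N_F(x)$. The inclusion $N_F(x)\subseteq N_C(x)$ is trivial. Hence
$$
N_C(x)=N_F(x)\quad\text{for each }x\in C.\tag{5.3}
$$

Now put
$$
K_k:=\overline{(1-\tfrac1k)C+\tfrac1kF}.
$$
These sets decrease from $K_1=F$ to $C$. By (5.1),
$$
\sigma_{K_k}(x^*)-\sigma_C(x^*)=\frac{\sigma_F(x^*)-\sigma_C(x^*)}k\ge\frac{|\langle x^*,v\rangle|}{2k}.\tag{5.4}
$$
Choose decreasing weights $w_k\in(0,1]$ with $kw_k\to0$ and $k\,\omega(w_k\|u\|)\to0$, and define $E$ by (2.2). By (2.1) and Lemma 2.3(a), $\{E,F\}$ is a pair in $D$ with intersection $C$. Assertion (i) is (5.3).

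By (5.4) and Lemma 2.3(b), every $x^*\in\Gamma(E,F)$ vanishes at $v$. Conversely, if $\langle x^*,v\rangle=0$, then $\sigma_C(x^*)=\sigma_F(x^*)$, and so $x^*\in\Gamma(E,F)$. This proves (ii).

Finally, (5.4) with $x^*=g$ gives points $y_k\in K_k\subseteq F$ with $\langle g,y_k\rangle\ge\sigma_C(g)+\frac1{4k}$. Then
$$
d_C(y_k)\ge\frac1{4k\|g\|},\qquad0<d_E(y_k)\le w_k\|u\|,
$$
and (iii) follows from the choice of $w_k$. □

**Remark 5.1.** The supportless sets of [12] cannot be used inside a general incomplete $D$. For example, let $D$ be the positive part of the unit ball of $c_{00}$. Every infinite dimensional convex subset of $D$ is properly supported at each of its points by the negative of a coordinate functional.

## 6 Characterizations

*Proof of Theorem 1.3.* The intersection of a pair in $D$ inherits completeness, the RNP and weak compactness from $D$.

**(i)** If $D$ is weakly compact, apply Theorem 1.1. If it is not, a pair with the strong CHIP and without the SECQ is given by Theorem 4.1 and Lemma 2.1(c) when $D$ is complete, and by Theorem 5.1 otherwise.

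**(ii)** The first condition implies the second by Theorem 3.1(ii), and the second implies the third by Baire's theorem. If the first condition fails, then Theorem 3.2 or Theorem 5.1 gives a pair in $D$ with the strong CHIP for which $\Gamma$ is of first category.

**(iii)** Completeness implies the other two conditions, by Theorem 3.1(i) and Proposition 5.1. If $D$ is not complete, the pair given by Theorem 5.1 with $\omega(t)=t$ violates both of them. □

Taking $D$ to be the unit ball and rescaling, we obtain statements about the space itself.

**Corollary 6.1.** *Let $X$ be a real normed space, and consider pairs of bounded closed convex sets in $X$ with nonempty intersection.*

**(i)** *The strong CHIP and the SECQ are equivalent for all such pairs if and only if $X$ is a reflexive Banach space.*

**(ii)** *The strong CHIP implies that $\Gamma$ is residual, for all such pairs, if and only if $X$ is a Banach space with the RNP.*

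**(iii)** *Condition $(N_1)$ implies linear regularity for all such pairs if and only if $X$ is a Banach space.*

The dichotomy in (ii) already appears with one linear constraint. Let $E$ be a bounded closed convex set meeting $H=\ker h$, where $0\ne h\in X^*$, and consider the problem
$$
\text{maximize }\langle x^*,x\rangle\quad\text{subject to }x\in E,\ \langle h,x\rangle=0.\tag{6.1}
$$
A *multiplier* for $x^*$ is a real number $\lambda$ with $\sigma_E(x^*-\lambda h)=\sigma_{E\cap H}(x^*)$. A multiplier exists exactly when $x^*\in\Gamma(E,H)$. Lemma 2.1(b), Theorem 3.1(ii) and the last assertion of Theorem 3.2 therefore give the following result.

**Corollary 6.2.** *Let $X$ be a real Banach space.*

**(i)** *Suppose that $X$ has the RNP. If a multiplier exists for every $x^*$ for which* (6.1) *has a solution, then a multiplier exists for every $x^*$ in a dense open set.*

**(ii)** *Suppose that $X$ fails the RNP. Then there are $E$ and $h$ such that a multiplier exists whenever* (6.1) *has a solution, while the objectives that admit a multiplier form a $\sigma$-porous set.*
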